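# The Limits of the Performance Gap for Knowledge Transfer from Many Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The performance gap of Wang et al. (2023) compares two tasks by evaluating the model of each on the other. We determine how much transfer a small gap can guarantee. For regularized linear prediction with convex Lipschitz losses over convex classes, we find the minimax target risk up to universal constants, for any number of sources, any sample sizes, and any bounds on the two sides of each gap. With one very large source, a gap $\epsilon$ costs order $\epsilon$. When the data are divided among sources of size $N$, a much larger error remains, however many sources there are. For small $\epsilon$ and $n$ target examples, it is $\sqrt{\epsilon/n}$ if both sides of the gap are bounded and $(\epsilon/N)^{1/4}/\sqrt n$ if only the target side is. The lower bound uses cosets of a linear code to build sources whose models all identify the best target prediction, but whose samples carry no information about it. Parameter sharing followed by fine-tuning attains the optimal rate, whereas fixed instance weights and separately trained source hypotheses lose polynomial factors.

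## 1. Introduction

Transfer and multitask learning rely on related tasks to make up for a shortage of data, so their theory depends on how relatedness is measured. The classical discrepancies compare two distributions over a whole hypothesis class (Ben-David et al., 2010; Mohri and Muñoz Medina, 2012). Wang et al. (2019, 2023) proposed a less demanding measure, the *performance gap*, which involves only the two optimal models. They showed that it bounds the norm of the solutions of several knowledge-sharing algorithms, and derived the principle of gap minimization. In their stability bounds, however, the gap enters only through the range of the loss. Those that involve source losses still contain the $\mathcal Y$-discrepancy, and none comes with a lower bound.

This paper asks: *if all we know about the sources is that their performance gaps are small, what is the best guarantee that any learner can give on the target?* We answer up to universal constants. The optimal guarantee contains no discrepancy term. It depends differently on the two sides of the gap, and it depends strongly on how the source data are divided among tasks. Suppose that every source model is within $\epsilon$ of optimal on the target. Knowing any one of these models would give excess risk at most $\epsilon$. Yet unlimited sources of fixed size only give excess risk proportional to $\epsilon^{1/4}$.

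The lower bound is our main contribution. The usual construction shifts each source toward a common, uninformative model. This shift is charged to the gap, so it only proves a bound linear in $\epsilon$. In our construction, the source models make exactly the right target prediction. That prediction is determined by the coset containing a codeword, and $N$ examples involve too few coordinates of the codeword to reveal the coset.

The rate also distinguishes among the formulations studied by Wang et al. (2023). Parameter sharing, followed by fine-tuning on the target, attains it. Weighting with fixed weights does not, and neither does any method that sees the sources only through their separately trained hypotheses.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the rate and the lower bounds, Section 5 gives the optimal algorithm, and Section 6 concludes. All proofs are in Appendix A.

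## 2. Related Work

### 2.1 Transfer Learning

Hanneke and Kpotufe (2022, 2024) give minimax rates in terms of transfer exponents and moduli, which constrain all nearly optimal source hypotheses. The target side of the gap corresponds only to the limit of their weak modulus at zero. Hanneke and Kpotufe (2022) and Hanneke and Xu (2026) show that many sources may fail to help a learner that does not know which are relevant. Our learner knows a gap bound for every source, so the obstruction here is a different one. Chakraborty and Maity (2026) find the oracle rate of multi-source parameter estimation, with Gaussian means as the benchmark, for arbitrary sample sizes and parameter distances. Our rate shares the form of theirs, a minimum over subsets of sources, but the bias of a source is no longer its parameter distance.

### 2.2 Multitask Learning

The closest work is that of Even et al. (2022), whose assumption (B.1) bounds the same cross-task excess risks. They prove lower bounds for a single task and match them when the gradients of the tasks are also uniformly close. Under (B.1) alone, they bound the average risk over tasks. For smooth, well-conditioned losses and $K$ tasks of size $N$ with models within distance $D$, the minimax rate is $1/(KN)+\min\{D^2,1/N\}$, and either pooling or separate training attains it (Chen et al., 2023; Yu et al., 2025). For strongly convex objectives, these lower bounds are linear in the gap. Ours are polynomially larger.

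Our upper bound uses known tools: mean regularization (Evgeniou and Pontil, 2004) and stability (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2009). Average excess risks of order $D/\sqrt N$ for such methods appear in W. Wang et al. (2018), Denevi et al. (2019), and Chen et al. (2023). Converting this risk into a distance produces a fourth root. We show that this apparently wasteful conversion is optimal.

Our lower bound combines moment matching (Lepski et al., 1999; Cai and Low, 2011) with the coset coding of Ozarow and Wyner (1984). Codes were used to build hard convex learning problems by Feldman (2016). The example for hypothesis transfer uses overfitting on fresh coordinates, as in Shalev-Shwartz et al. (2009). It complements the failure of one-shot averaging shown by Shamir et al. (2014).

## 3. Preliminaries

### 3.1 Problem Settings

Hypotheses are linear maps $x\mapsto\langle h,x\rangle$, where $\|x\|\le R$ and $h$ lies in a nonempty closed convex subset $\mathcal H$ of a Euclidean space. The loss $\ell(\langle h,x\rangle,y)$ is nonnegative, convex and $\rho$-Lipschitz in its first argument. All risks $\mathcal L_{\mathcal D}(h)$ are assumed finite.

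The learner receives $n\ge1$ examples $S_0$ from a target $\mathcal D_0$, and $N_k\ge1$ examples $S_k$ from each source $\mathcal D_k$, $k\in[K]$. All examples are independent. We write $N_I=\sum_{k\in I}N_k$. For $\lambda>0$, let

$$\mathcal V_k(h)=\mathcal L_{\mathcal D_k}(h)+\lambda\|h\|^2,\qquad \widehat{\mathcal V}_k(h)=\mathcal L_{S_k}(h)+\lambda\|h\|^2,$$

where $\mathcal L_{S_k}$ is the average loss on $S_k$. Their minimizers over $\mathcal H$ are $h_k$ and $\hat h_k$.

We take $\rho=R=\lambda=1$. The general case follows by measuring $x$ in units of $R$, $h$ in units of $\rho R/\lambda$, and risks and gaps in units of $\rho^2R^2/\lambda$.

### 3.2 Definitions

**Definition 1 (Performance gap).** The target side and the source side of the gap of source $k$ are

$$\nabla_k^{\mathcal T}=\mathcal V_0(h_k)-\mathcal V_0(h_0),\qquad \nabla_k^{\mathcal S}=\mathcal V_k(h_0)-\mathcal V_k(h_k).$$

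**Remark 2.** These are population versions of the empirical quantities of Wang et al. (2023). Their gap for instance weighting adds the two sides, and their gap for task weighting averages the source sides. Their gap for hypothesis transfer is a target side, which they define without the regularizer. We keep the regularizer throughout.

**Definition 3 (Minimax risk).** For $a_k,b_k\in[0,\infty]$, let $\mathcal P$ be the set of tuples $(\mathcal D_0,\dots,\mathcal D_K)$ with $\nabla_k^{\mathcal T}\le a_k$ and $\nabla_k^{\mathcal S}\le b_k$ for all $k$. The *worst-case risk* of a learner with output $\hat h\in\mathcal H$ is

$$\sup_{\mathcal P}\ \big\{\mathbb E\,\mathcal V_0(\hat h)-\mathcal V_0(h_0)\big\}.$$

Its infimum over learners, which may know $\mathcal H$ and all the $a_k,b_k$, is denoted by $\mathfrak M$.

All our lower bounds use the absolute loss $|\langle h,x\rangle-y|$. We prove them for the smaller quantity $\mathbb E\,\mathcal L_{\mathcal D_0}(\hat f)-\mathcal V_0(h_0)$, where $\hat f$ may be any predictor. They therefore cover nonlinear learners and do not charge the learner for its norm.

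## 4. Main Results

### 4.1 Arbitrary Learners

**Definition 4 (Transfer radius).** The radius of source $k$ and the radius of the problem are

$$r_k=\min\Big\{\sqrt{b_k},\ \max\Big\{a_k\sqrt n,\ \min\big\{N_k^{-1/2},(a_k/N_k)^{1/4}\big\}\Big\}\Big\},$$

$$r_\star=\min_{I\subseteq[K]}\ \max\Big\{\max_{k\in I}r_k,\ (n+N_I)^{-1/2}\Big\},$$

where a maximum over the empty set is zero.

**Theorem 5.** For all sample sizes and gap bounds, every loss and every class satisfy

$$\mathfrak M\le 9\,\frac{r_\star}{\sqrt n}.$$

Conversely, for all sample sizes and gap bounds, there is a polyhedron $\mathcal H$ for which

$$\mathfrak M\ge 2^{-13}\,\frac{r_\star}{\sqrt n}.$$

**Remark 6.** The data locate a good model within distance $r_\star$, and choosing among the models at that distance costs $r_\star/\sqrt n$. Source $k$ helps down to distance $r_k$. Below a constant fraction of that distance, our construction makes its sample exactly uninformative.

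Substituting equal parameters into Definition 4 gives the following form.

**Corollary 7.** Let $N_k=N$ for all $k$, and let $\epsilon\le1/n$. The minimax risk, in the worst case over losses and classes, is of order

$$\min\Big\{\frac1n,\ \frac1{\sqrt{nKN}}+F\Big\},$$

where the floor $F$ does not depend on $K$:

| Sides bounded | $(a_k,b_k)$ | $F$ |
|---|---|---|
| Source | $(\infty,\epsilon)$ | $\sqrt{\epsilon/n}$ |
| Both | $(\epsilon,\epsilon)$ | $\epsilon+\min\{\sqrt\epsilon,\ N^{-1/2}\}/\sqrt n$ |
| Target | $(\epsilon,\infty)$ | $\epsilon+\min\{(\epsilon/N)^{1/4},\ N^{-1/2}\}/\sqrt n$ |

**Remark 8.** In the last two rows, enlarging a single source drives the risk down to order $\epsilon$. Adding sources of fixed size drives it down only to order $\epsilon^{1/2}$ or $\epsilon^{1/4}$, for small $\epsilon$. Hence no learner satisfies a bound of the form $C\epsilon$ plus a term that vanishes with the total sample size.

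### 4.2 Unconstrained Linear Predictors

The polyhedron in Theorem 5 can be replaced by examples that act as penalties.

**Theorem 9.** Let $\mathcal H$ be the whole space, and let $N_{\min}$ and $N_{\max}$ be the smallest and largest source sizes.

(i) If $K\le(2N_{\min})^A$ with $A\ge1$, then in dimension $O(\log 2N_{\max})$,

$$\mathfrak M\ge2^{-16A-20}\,\frac{r_\star}{\sqrt n}.$$

(ii) For every $K$, in dimension three,

$$\mathfrak M\ge\frac1{960(m+1)^2}\,\frac{r_\star}{\sqrt n},\qquad m=\min\{N_{\max}+2,\ \lceil\log_2 8K\rceil\}.$$

Thus the rate remains sharp without constraints when there are polynomially many sources, and it is always sharp up to a factor $O(\log^2 2K)$. For fixed $N$, the exponents in Remark 8 already occur in $\mathbb R^3$.

### 4.3 Instance and Task Weighting

In the rest of this section, $(N_k,a_k,b_k)=(N,a,b)$ for all $k$. A *weighting learner* fixes weights $\gamma_i^k\ge0$ before seeing the data. It then receives $S_0$ and the function

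$$h\in\mathcal H\ \mapsto\ \sum_{k=1}^K\sum_{i=1}^N\gamma_i^k\,\ell(\langle h,x_i^k\rangle,y_i^k),$$

and may use them in any way. This includes instance weighting, task weighting, and pooling followed by fine-tuning.

**Theorem 10.** There is a class $\mathcal H\subseteq\mathbb R^3$ on which every weighting learner has worst-case risk at least

$$2^{-12}\,n^{-1/2}\min\{n^{-1/2},\ N^{-1/2},\ \sqrt b,\ a^{1/4}\}.$$

**Remark 11.** The optimal rate has $(a/N)^{1/4}$ in place of $a^{1/4}$. In this term, weighting does no better than if each source held one example. The weights here are fixed, as in the weighting theorems of Wang et al. (2023). Data-dependent weights, such as those of their boosting algorithms, are covered by Theorems 5 and 9.

### 4.4 Hypothesis Transfer

A *hypothesis transfer learner* receives $S_0$ and the source hypotheses $\hat h_1,\dots,\hat h_K$, and may combine them in any way.

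**Theorem 12.** Let $a=b=0$ and $K\le e^{N/8}/8$. For $\mathcal H=\mathbb R^{1+8KN^2}$, every hypothesis transfer learner has worst-case risk at least

$$2^{-10}\,n^{-1/2}\min\{n^{-1/2},\ N^{-1/2}\}.$$

**Remark 13.** This is the rate for a single source. Even with zero gap, exponentially many source hypotheses are worth no more than one in the worst case.

## 5. Algorithmic Instantiation

The upper bound is attained by combining two formulations from Wang et al. (2023). Parameter sharing among the sources produces a center $w$, and the target model is then regularized toward it.

> **Algorithm 1: gapShare**
>
> **Input:** $S_0,\dots,S_K$ and the bounds $a_k,b_k$.
>
> 1. Set $r=r_\star$ and $I=\{k:r_k\le r\}$.
> 2. If $n\ge1/(2r^2)$, return $\hat h_0$.
> 3. If some $k\in I$ has $N_k\ge r^{-2}$, set $w=\hat h_k$.
> 4. Otherwise, obtain $w$ by solving
> $$\min_{w,\,g_k\in\mathcal H}\ \sum_{k\in I}\Big[N_k\widehat{\mathcal V}_k(g_k)+r^{-2}\|g_k-w\|^2\Big].$$
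>
> **Output:** the minimizer over $\mathcal H$ of $\widehat{\mathcal V}_0(h)+\mu\|h-w\|^2$, where $\mu=1/(5r\sqrt n)$.

**Proposition 14.** The worst-case risk of gapShare is at most $9r_\star/\sqrt n$.

In line 4, infinite coupling would give pooling, and vanishing coupling would give the average of the source hypotheses. Theorems 10 and 12 show that both extremes are suboptimal. Table 1 gives an example.

**Table 1.** Worst-case rates for $n=N$, $K=N^2$ and $\epsilon=N^{-2}$, as $N\to\infty$.

| Learner | Both sides bounded | Target side bounded |
|---|---|---|
| Target sample alone | $\Theta(N^{-1})$ | $\Theta(N^{-1})$ |
| Hypothesis transfer | $\Omega(N^{-1})$ | $\Omega(N^{-1})$ |
| Weighting | $\Omega(N^{-3/2})$ | $\Omega(N^{-1})$ |
| gapShare (optimal) | $\Theta(N^{-3/2})$ | $\Theta(N^{-5/4})$ |
| Optimal with one source of size $KN$ | $\Theta(N^{-2})$ | $\Theta(N^{-2})$ |

## 6. Conclusion

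The population performance gap suffices for transfer without any discrepancy term, and Theorem 5 gives the best guarantee that it supports. With many small sources, this guarantee is a square root or a fourth root of the gap. Two questions remain open here. Our algorithm needs the gap bounds, and we have not determined the cost of adapting to unknown ones. For unconstrained predictors and superpolynomially many sources, our bounds differ by a factor $O(\log^2 2K)$.

## Appendix A. Proof of Theoretical Results

Let $Q$ be a positive definite quadratic form such that $J-Q$ is convex. If $W^*$ minimizes $J$ over a convex set, first-order optimality gives

$$J(W)\ge J(W^*)+Q(W-W^*)\tag{1}$$

on that set. In particular,

$$\|h_k-h_0\|^2\le\min\{a_k,b_k\}.\tag{2}$$

### A.1 gapShare

We first record the standard stability argument in the form that we need.

**Lemma 15.** Let $z_1,\dots,z_M$ be independent. Let $\widehat W$ minimize $\widehat J(W)=\sum_if_i(W,z_i)+\Omega(W)$ over a closed convex set, and put $J=\mathbb E\widehat J$. Suppose that $\Omega-Q$ and all $f_i(\cdot,z)$ are convex, and that

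$$|f_i(W,z)-f_i(W',z)|^2\le\beta\,Q(W-W').$$

Then every fixed feasible $U$ satisfies

$$\mathbb E\big[J(\widehat W)+Q(\widehat W-U)\big]\le J(U)+M\beta.$$

*Proof.* Replace $z_i$ by an independent copy $z_i'$, and let $\Delta$ be the change in the minimizer. Adding (1) for the two objectives gives $2Q(\Delta)\le2\sqrt{\beta Q(\Delta)}$. Hence $Q(\Delta)\le\beta$, and the value of $f_i(\cdot,z)$ at the minimizer changes by at most $\beta$. Exchanging $z_i$ with $z_i'$ and summing over $i$ gives $\mathbb E[J(\widehat W)-\widehat J(\widehat W)]\le M\beta$. Now take expectations in $\widehat J(\widehat W)+Q(\widehat W-U)\le\widehat J(U)$. ∎

Consider one task with $M$ examples, a fixed $w$, and $\mu\ge0$. Apply the lemma with $Q(h)=M(1+\mu)\|h\|^2$ and $\beta=1/(M(1+\mu))$. It shows that the minimizer $\hat h$ of $\widehat{\mathcal V}(h)+\mu\|h-w\|^2$ satisfies, for every $g\in\mathcal H$,

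$$\mathbb E\big[\mathcal V(\hat h)+\|\hat h-g\|^2\big]\le\mathcal V(g)+\mu\|g-w\|^2+\frac1{M(1+\mu)}.\tag{3}$$

*Proof of Proposition 14.* The set $I$ contains a minimizing subset in Definition 4, so $n+N_I\ge r^{-2}$. If the algorithm stops at line 2, then (3) with $\mu=0$ bounds the risk by $1/n\le\sqrt2\,r/\sqrt n$. Otherwise $w$ is independent of $S_0$, and (3) gives, for every $g\in\mathcal H$,

$$\mathbb E\,\mathcal V_0(\hat h)\le\mathcal V_0(g)+\frac{\mathbb E\|w-g\|^2}{5r\sqrt n}+\frac{5r}{\sqrt n}.\tag{4}$$

Suppose that line 3 applies. By (3), $\mathbb E\|w-h_k\|^2\le1/N_k\le r^2$. Since $r_k\le r$, either $b_k\le r^2$ or $a_k\le r/\sqrt n$. In the first case, (2) gives $\mathbb E\|w-h_0\|^2\le4r^2$, and we take $g=h_0$ in (4). In the second, we take $g=h_k$. Either way the risk is at most $7r/\sqrt n$.

Suppose that line 4 applies. Then $M:=N_I\ge1/(2r^2)$, and every $k\in I$ has $N_k<r^{-2}$. Hence $r_k\le r$ implies $b_k\le r^2$ or $a_k\le N_kr^4$. For $W=(w,(g_k)_{k\in I})$, let

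$$Q(W)=\sum_{k\in I}\big[N_k\|g_k\|^2+r^{-2}\|g_k-w\|^2\big].$$

Since $r^{-2}\ge N_k$,

$$Q(W)\ge\frac M2\|w\|^2\ge\frac{\|w\|^2}{4r^2}.\tag{5}$$

Therefore $\|g_k\|\le\|w\|+\|g_k-w\|\le3r\sqrt{Q(W)}$, and Lemma 15 applies with $\Omega=Q$ and $\beta=9r^2$.

Choose the comparator $U$ with center $h_0$. Its $k$-th model is $h_0$ if $b_k\le r^2$, and $h_k$ otherwise. The $k$-th term of $J(U)$ exceeds $N_k\mathcal V_k(h_k)$ by at most $N_kb_k$ in the first case, and by at most $r^{-2}a_k$ in the second, using (2). In each case this is at most $N_kr^2$. As $J\ge\sum_{k\in I}N_k\mathcal V_k(h_k)$ everywhere, the lemma yields $\mathbb E\,Q(\widehat W-U)\le10Mr^2$. By (5), $\mathbb E\|w-h_0\|^2\le20r^2$. Taking $g=h_0$ in (4) completes the proof. ∎

### A.2 Reduction to Testing

From now on the loss is the absolute loss. Write $h=(u,v)$, where $u$ is the coordinate along a unit vector $e_0$. On the unit ball, an example $(x,\pm1)$ has the affine loss $1\mp\langle h,x\rangle$. All minimizers below lie in the interior of this ball, so by convexity it suffices to verify optimality there.

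Let $\delta=1/(8\sqrt n)$, $0<r\le\delta/4$, and $\theta\in\{-1,1\}$. The target $T_\theta$ has $x=e_0$. Its label is $\theta r$ with probability $(1+\delta)/2$, and $-\theta r$ otherwise. The risk $f_\theta(u)$ of predicting $u$ equals $r-\delta\theta u$ on $[-r,r]$, and is at least $r-\delta r$ everywhere. Every class below contains the segment $[-r,r]e_0$. Since $\delta\ge2r$,

$$h_0=(\theta r,0),\qquad\mathcal V_0(h_0)=r-\delta r+r^2.$$

We use two standard facts about the Hellinger distance $\|\sqrt p-\sqrt q\|_2$. It bounds the total variation distance, and its square is subadditive over products.

**Lemma 16.** For each $\theta$, fix a prior on tuples with target $T_\theta$. Suppose that the learner sees $S_0$ and a statistic of the source samples whose two laws are within total variation $1/4$. Then some tuple satisfies

$$\mathbb E\,\mathcal L_{\mathcal D_0}(\hat f)-\mathcal V_0(h_0)\ge\frac r{32\sqrt n}.$$

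*Proof.* The squared Hellinger distance between $T_+$ and $T_-$ is $2(1-\sqrt{1-\delta^2})\le2\delta^2$. So the two laws of $\hat f(e_0)$ are within total variation $\sqrt{2n}\,\delta+1/4\le1/2$.

We have $f_+(u)+f_-(u)=|u-r|+|u+r|\ge2r$. Thus the two nonnegative functions $f_\theta-(r-\delta r)$ sum to at least $2\delta r$. Integrating against the common part of the two laws shows that one of them has expectation at least $\delta r/2$ under its own law. Subtracting $r^2\le\delta r/4$ leaves $\delta r/4=r/(32\sqrt n)$. ∎

Two simple kinds of source will be used.

- An *empty source* is the point mass at $(x,y)=(0,0)$. Its model is $0$, so $\nabla^{\mathcal S}=r^2$ and $\nabla^{\mathcal T}\le\delta r$.
- An *aligned source* has $y=1$ and $x=(2\theta r+\zeta)e_0$, where $\zeta$ has density $p(z)=2\cos^2(\pi z)$ on $[-\frac12,\frac12]$. Its objective on the unit ball is $1-2\theta ru+\|h\|^2$. Its model is $h_0$, so both sides of its gap vanish.

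Since $\|(\sqrt p)'\|_2=\pi$, shifting each of $M$ independent copies of $\zeta$ by $\eta$ changes their joint law by

$$\mathrm{TV}\le\pi|\eta|\sqrt M.\tag{6}$$

### A.3 Hidden Sources

**Definition 17.** Let $m\ge1$ and $0<\kappa\le1$. An *$(m,\kappa)$-design* is a pair $C_+,C_-$ of finite nonempty sets of unit vectors in $\mathbb R^d$ with two properties. Every polynomial of degree at most $m$ has the same average on both sets, and $\langle c,c'\rangle\le1-\kappa$ whenever $c\in C_+$ and $c'\in C_-$.

We write $C=C_+\cup C_-$, and $\theta(c)$ for the sign of the set containing $c$.

**Lemma 18.** For every integer $m\ge1$, there exist:

(i) an $(m,\frac12)$-design in $\{\pm d^{-1/2}\}^d$, with $d=64m$ and $|C|\le2^{8m+1}$;

(ii) an $(m,(m+1)^{-2})$-design in $\mathbb R^2$, with $|C|=2(m+1)$.

*Proof.* (i) We use the Gilbert–Varshamov argument. Choose $d$ vectors in $\mathbb F_2^{8m}$ in turn, so that none is a sum of fewer than $m$ earlier ones, the empty sum included. This is possible because $\sum_{j\le m}\binom dj\le(64e)^m<2^{8m}$. Any $m$ of these vectors are linearly independent.

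Let $B\subseteq\mathbb F_2^d$ be the row space of the matrix with these columns. Any $m$ coordinates of a uniform word of $B$, or of a coset of $B$, are independent and uniform. By Hoeffding's inequality, a uniform word of $\mathbb F_2^d$ is within Hamming distance $d/4$ of $B$ with probability at most $2^{8m}e^{-d/8}<1$. So some coset is at distance more than $d/4$ from $B$. Map the bits of $B$ and of this coset to $\pm d^{-1/2}$.

(ii) Take the even and the odd vertices of a regular $2(m+1)$-gon on the unit circle. A trigonometric polynomial of degree at most $m$ has the same average on every regular $(m+1)$-gon. Moreover, $1-\cos(\pi/(m+1))\ge2/(m+1)^2$. ∎

The idea of the construction is as follows. A source pushes its model in a direction $c\in C_\theta$ with a force of order $\nu\approx N^{-1/2}$. Slanted constraints turn a displacement $t$ along $c$ into a displacement $\theta r$ along $e_0$, where $r^2\approx\nu t$. The target side of the gap is only $t^2$, which gives the fourth root.

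Formally, fix a design and $\nu>0$ such that

$$4r^2\le\kappa\nu^2,\qquad\xi:=6\nu d\max_{c\in C}\|c\|_\infty\le1.\tag{7}$$

Set

$$\alpha=\frac{2r}\nu,\qquad t=\frac{4r^2}{\kappa\nu},\qquad s=t-\alpha r,\qquad\tau=\nu+2t.$$

Then $\kappa t=2\alpha r$, $\alpha\le1$, $t\le\nu\le1/6$, and $\tau\le3\nu$. For $c\in C$ and $v\in\mathbb R^d$, define

$$\phi_c(u,v)=\langle c,v\rangle-\alpha\theta(c)u-s.$$

The *hidden source* $P_c$ gives mass $(1+2\tau d\sigma c_i)/(4d)$ to the example $(\sigma e_i,1)$, for each $i\in[d]$ and $\sigma=\pm1$. These masses are nonnegative by (7) and sum to $1/2$. On the unit ball, they contribute $\frac12-\tau\langle c,v\rangle$ to the risk. The remaining mass does not depend on $c$, and is placed in one of two ways.

- *Constrained version.* It is placed on $(0,0)$, and $\mathcal H$ imposes $\phi_{c'}\le0$ for all $c'\in C$.
- *Unconstrained version*, available when $4\nu|C|\le1$. For each $c'\in C$, let $x_{c'}=\frac12(-\alpha\theta(c'),c')$, which has norm at most one. Give mass $\nu$ to each of $(x_{c'},s/2)$ and $(x_{c'},-1)$, and place the rest on $(0,0)$. On the unit ball, the two examples contribute $\frac\nu2(|\phi_{c'}|+\phi_{c'})=\nu\max\{\phi_{c'},0\}$, up to a constant.

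**Lemma 19.** The following hold in both versions.

(i) The segment $[-r,r]e_0$ satisfies all the constraints. For $c\in C_\theta$, the model of $P_c$ is $(\theta r,tc)$. Relative to $T_\theta$, we have $\nabla^{\mathcal T}=t^2$ and $\nabla^{\mathcal S}\le8r^2/\kappa$.

(ii) Draw $c$ uniformly from $C_\theta$, and then draw $N$ examples from $P_c$. If $m\ge N$, the law of the sample does not depend on $\theta$. If $q:=eN\xi^2/m\le1/2$, its two laws are within total variation $q^{m/2}$.

*Proof.* (i) For $|u|\le r$, we have $\phi_{c'}(u,0)\le2\alpha r-t\le0$. Let $h^*=(\theta r,tc)$. For $c'\in C_\theta$,

$$\phi_{c'}(h^*)=t(\langle c',c\rangle-1)\le0,$$

with equality at $c'=c$. For $c'\in C_{-\theta}$,

$$\phi_{c'}(h^*)\le-\kappa t+2\alpha r=0.$$

On the feasible part of the unit ball, the source objective is, up to an additive constant, at least

$$G(h)=\|h\|^2-\tau\langle c,v\rangle+\nu\phi_c(h),$$

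with equality at $h^*$. The gradient of $G$ at $h^*$ is $\big(\theta(2r-\nu\alpha),\ (2t-\tau+\nu)c\big)=0$. Hence $h^*$ is the source model.

The target loss ignores $v$, so $\nabla^{\mathcal T}=t^2$. All penalties vanish at both $h_0$ and $h^*$, so $\nabla^{\mathcal S}=\tau t-t^2\le2\nu t=8r^2/\kappa$.

(ii) Let $P_0$ be obtained by putting $c=0$ in the masses above. Then $dP_c/dP_0(z)=1+\psi_z(c)$. Here $\psi_z(c)$ is linear in $c$, has mean zero under $P_0$, and is at most $\xi$ in absolute value. The difference between the two sample densities, relative to $P_0^N$, is $\sum_{L\subseteq[N]}F_L$, where

$$F_L=\big(\mathbb E_{c\in C_+}-\mathbb E_{c\in C_-}\big)\prod_{j\in L}\psi_{z_j}(c).$$

By the design property, $F_L=0$ whenever $|L|\le m$. This proves the first claim.

Each $F_L$ depends only on the examples indexed by $L$, and has mean zero in each of them. So the $F_L$ are orthogonal under $P_0^N$. Since $|F_L|\le2\xi^{|L|}$, the Cauchy–Schwarz inequality gives

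$$\mathrm{TV}^2\le\sum_{j>m}\binom Nj\xi^{2j}\le\sum_{j>m}q^j\le q^m.\qquad∎$$

### A.4 Arbitrary Learners

**Lemma 20.** Fix one of the two versions. Let $\omega,\kappa\in(0,1]$ and $0<\varepsilon\le\min\{2^{-7},\omega\sqrt\kappa/3\}$. Suppose that each source $k$ has a design with separation $\kappa$ such that, for $\nu=\omega/\sqrt{N_k}$:

- $\xi\le1$, and in the unconstrained version also $4\nu|C|\le1$;
- the total variation bound of Lemma 19(ii) for $N_k$ examples is at most $1/(8K)$.

Then $\mathfrak M\ge\varepsilon r_\star/(32\sqrt n)$ for the resulting class.

*Proof.* Put $r=\varepsilon r_\star$. Since $r_\star\le n^{-1/2}$, we have $r\le\delta/4$. Take the target $T_\theta$, and assign the sources as follows.

Make the sources in $I=\{k:r_k<r_\star\}$ aligned. By Definition 4, $n+N_I\le r_\star^{-2}$. By (6), their samples together contribute total variation at most $4\pi r\sqrt{N_I}\le4\pi\varepsilon\le1/8$.

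Every other source has $r_k\ge r_\star$, and hence $b_k\ge r_\star^2$. If $a_k\ge r_\star/\sqrt n$, make it empty. This respects both gap bounds, and its sample does not depend on $\theta$.

Each remaining source has $N_k\le r_\star^{-2}$ and $a_k\ge N_kr_\star^4$. Make it hidden, drawing $c$ uniformly from $C_\theta$, independently across sources. Condition (7) holds because $4r^2\le\kappa\omega^2r_\star^2\le\kappa\nu^2$. By Lemma 19(i),

$$\nabla_k^{\mathcal T}=\frac{16\varepsilon^4}{\kappa^2\omega^2}N_kr_\star^4\le a_k,\qquad\nabla_k^{\mathcal S}\le\frac{8\varepsilon^2}\kappa r_\star^2\le b_k.$$

In the constrained version, give each hidden source its own block of $v$-coordinates, and let $\mathcal H$ impose the constraints of all blocks. This class depends neither on $\theta$ nor on the draws. The model in Lemma 19 remains feasible, because its other blocks vanish and $|u|=r$, and the same function $G$ proves that it is optimal. In the unconstrained version, all sources can share coordinates.

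Every tuple so constructed lies in $\mathcal P$. The two laws of the source data are within total variation $1/8+K/(8K)=1/4$, so Lemma 16 applies. ∎

*Proof of Theorem 5.* The upper bound is Proposition 14. For the lower bound, use the constrained version and Lemma 18(i), for which $\kappa=1/2$ and $\xi=48\omega\sqrt{m/N_k}$. Take $m=N_k$ and $\omega=1/48$. Then $\xi=1$, and each hidden source contributes total variation zero. Apply Lemma 20 with $\varepsilon=2^{-8}$. ∎

*Proof of Theorem 9.* We use the unconstrained version.

(i) Use Lemma 18(i) with $m=\lceil\frac1{16}\log_2 2N_k\rceil\le N_k$ and $\omega=2^{-16A-12}$. Then $\xi\le48\omega\le1$. Also $|C|\le2^9\sqrt{2N_k}$, so $4\nu|C|\le1$. Finally, $q=48^2e\,\omega^2\le2^{-32A-11}$, which gives

$$q^{m/2}\le\frac{2^{-16Am}}8\le\frac{(2N_k)^{-A}}8\le\frac1{8K}.$$

Apply Lemma 20 with $\varepsilon=\omega/8$.

(ii) Use Lemma 18(ii) with the stated $m\ge3$ and $\omega=1/(10(m+1))\le1/40$. Then $\xi\le12\nu\le1$, $4\nu|C|\le4/5$, and $q\le144e\,\omega^2\le1/4$. If $m=N_{\max}+2$, the total variation is zero. Otherwise it is at most $2^{-m}\le1/(8K)$. Apply Lemma 20 with $\varepsilon=1/(30(m+1)^2)$. ∎

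### A.5 Instance and Task Weighting

*Proof of Theorem 10.* Let $r=2^{-7}\min\{n^{-1/2},N^{-1/2},\sqrt b,a^{1/4}\}$, which we may assume positive, and let $t=16r^2\le1/8$. Put $c_+=e_1$ and $c_-=e_2$. Let $\mathcal H$ be the tetrahedron with vertices $\theta re_0\pm tc_\theta$, for $\theta=\pm1$. It lies inside the unit ball.

We may assume that the source weights sum to one, since a learner with zero weights can ignore what it receives. Write $\Gamma_k=\sum_i\gamma_i^k$. In each of two cases we verify the hypothesis of Lemma 16, which gives the stated bound.

*Case 1: some $\Gamma_k>2/3$.* Make source $k$ aligned, and make every other source the point mass at $(2\theta re_0,1)$. All gaps vanish. On $\mathcal H$, the weighted loss is

$$1-u\sum_i\gamma_i^k\big(\zeta_i+2\theta r/\Gamma_k\big).$$

By (6), its two laws are within total variation $6\pi r\sqrt N\le1/4$.

*Case 2: all $\Gamma_k\le2/3$.* Some group of sources has total weight $\Gamma\in[1/3,2/3]$. Indeed, either a single source qualifies, or all weights are below $1/3$ and we add sources until the total reaches $1/3$. Make each source in the group the point mass at $(c_\theta/(3\Gamma),1)$. Make each other source the point mass at $(-c_\theta/(3(1-\Gamma)),1)$. The weighted loss is then identically one on $\mathcal H$, for both signs.

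It remains to check the gaps. Each source objective is $1-\tau\langle c,h\rangle+\|h\|^2$, with $c=\pm c_\theta$ and $\tau\in[1/2,1]$. At the vertex $\theta re_0+tc$, its gradient is $2\theta re_0-(\tau-2t)c$. The inner products of this gradient with the three edges leaving the vertex are $2t(\tau-2t)$ and, twice, $t(\tau-2t)-4r^2$. They are nonnegative because $\tau-2t\ge1/4$. So this vertex is the source model, and

$$\nabla^{\mathcal T}=t^2=256r^4\le a,\qquad\nabla^{\mathcal S}=\tau t-t^2\le16r^2\le b.\qquad∎$$

### A.6 Hypothesis Transfer

*Proof of Theorem 12.* Let $r=\frac1{32}\min\{n^{-1/2},N^{-1/2}\}$ and $d=8KN^2$. All sources have the same distribution, which produces each of the examples

$$(4re_0,\ 0)\qquad\text{and}\qquad\big(8\theta re_0+\tfrac\sigma2e_i,\ 8r^2\big)$$

with probability $1/2$. Here $i\in[d]$ and $\sigma=\pm1$ are independent and uniform. The source objective is strictly convex and even in $v$, so its minimizer has $v=0$. There it equals $u^2+2r|u|+4r|\theta u-r|$, which is minimized at $u=\theta r$. Thus all gaps vanish.

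Call a source sample *typical* if it has $N'\ge N/4$ examples of the first kind, and its remaining examples have distinct indices $i_j$. By Hoeffding's inequality and a union bound, all $K$ samples are typical except with probability at most $K(e^{-N/8}+N^2/d)\le1/4$.

We claim that a typical sample has the empirical minimizer

$$\hat h=16r^2\sum_j\sigma_je_{i_j},$$

where the sum runs over the examples of the second kind. All residuals vanish at $\hat h$. So it suffices to find $s_1,\dots,s_N\in[-1,1]$ with $2\hat h+\frac1N\sum_js_jx_j=0$. On examples of the second kind, take $s_j=-64Nr^2$. This has absolute value at most $1/16$ and cancels the $v$-coordinates. On examples of the first kind, take $s_j=128\,\theta Nr^2(N-N')/N'$. This has absolute value at most $3/8$ and cancels the $u$-coordinate, which proves the claim.

Couple the two signs by using the same kinds, indices and values of $\sigma$. Whenever all samples are typical, the source hypotheses coincide under the two signs. Their laws are therefore within total variation $1/4$, and Lemma 16 completes the proof. ∎

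## References

S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. W. Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

A. Chakraborty and S. Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.

S. Chen, Q. Zheng, Q. Long, and W. J. Su. Minimax estimation for personalized federated learning: An alternative between FedAvg and local training? *JMLR*, 2023.

G. Denevi, C. Ciliberto, R. Grazzi, and M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. *ICML*, 2019.

M. Even, L. Massoulié, and K. Scaman. Sample optimality and all-for-all strategies in personalized federated and collaborative learning. arXiv:2201.13097, 2022.

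T. Evgeniou and M. Pontil. Regularized multi-task learning. *KDD*, 2004.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *Annals of Statistics*, 2022.

S. Hanneke and S. Kpotufe. Help me help you: The aggregate value of source and target data in transfer learning. arXiv:2408.16189, 2024.

S. Hanneke and M. Xu. When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774, 2026.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

M. Mohri and A. Muñoz Medina. New analysis and algorithm for learning with drifting distributions. *ALT*, 2012.

L. H. Ozarow and A. D. Wyner. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 1984.

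S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. *COLT*, 2009.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

B. Wang, J. A. Mendez, M. Cai, and E. Eaton. Transfer learning via minimizing the performance gap between domains. *NeurIPS*, 2019.

B. Wang, J. A. Mendez, C. Shui, F. Zhou, D. Wu, G. Xu, C. Gagné, and E. Eaton. Gap minimization for knowledge sharing and transfer. *JMLR*, 2023. arXiv:2201.11231.

W. Wang, J. Wang, M. Kolar, and N. Srebro. Distributed stochastic multi-task learning with graph regularization. arXiv:1802.03830, 2018.

X. Yu, Z. He, Y. Sun, L. Xue, and R. Li. Understanding the statistical accuracy-communication trade-off in personalized federated learning with minimax guarantees. *ICML*, 2025.
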